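# The Number of Distance Evaluations in Hausdorff Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many exact evaluations of the Hausdorff distance are needed to match an unknown set in $R^N$, $N\ge2$, with additive error $\epsilon$. Suppose that the input is convex, that the approximating family is any known family of convex sets, and that all of them lie in a fixed ball. Then an expected number $O(\epsilon^{-(N-1)/2})$ of evaluations suffices. They are made at members of the family and at arbitrarily small rigid displacements of them. This order is optimal for the rigid copies of any $N$-dimensional polytope. In $R^3$ it replaces the Lipschitz bound $\epsilon^{-6}$ by $\epsilon^{-1}$. We also prove that the Lipschitz bound is optimal for matching a cube to finite sets of points, and that for $N\ge3$ confining the evaluations to rotations can increase their number, even when the optimal translation is known. Only evaluations are counted, not running time.

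**Key words:** Convex sets, Evaluation complexity, Hausdorff matching, Lipschitz optimization

## 1. Introduction

To recognize a shape, one compares it with known models placed in different positions. Each comparison has a price, so it is natural to ask how many are necessary. We answer this question when the comparison is the Hausdorff distance.

For nonempty compact sets $A,K\subset R^N$, let

$$h(A,K)\equiv\max_{x\in A}d(x,K),\qquad H(A,K)\equiv\max\{h(A,K),h(K,A)\}.$$

Given an input $A$ and a family $\mathcal F$, we call $K\in\mathcal F$ an *$\epsilon$-solution* of the matching problem if

$$H(A,K)\le\inf_{L\in\mathcal F}H(A,L)+\epsilon .$$

The principal example is the family of images of one or several models under rigid motions. These motions depend on $m=N(N+1)/2$ parameters.

Previous work can be grouped by the way in which it accesses the input.

- Methods that use a description of the input
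  - Exact and constant-factor algorithms for rigid motions are given in [1, 4, 7]. Conditional lower bounds on the running time for translations are proved in [2].
  - König [10] studies the matching of convex bodies under homotheties.
- Methods that use values of the objective function
  - Llanas and Sainz [12] prove Lipschitz continuity of the objective for boxes, spheres and rigid motions in $R^3$, and construct reduced search domains for convex sets. For rigid motions, Lipschitz optimization then needs $O(\epsilon^{-6})$ evaluations.
  - Oles, Cecil and Vixie [14] give Lipschitz estimates in every dimension, and a multiscale search for $N=2,3$. Their worst-case number of evaluations has order $\epsilon^{-m}$.
  - Dym and Kovalsky [6] obtain $O(\epsilon^{-m/2})$ evaluations for least squares registration. They use the fact that this objective is a minimum of smooth functions, a structure that the Hausdorff distance does not have in general.
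- Methods that reconstruct a convex body
  - A convex body in the unit ball can be approximated within $\epsilon$ by a polytope with $O(\epsilon^{-(N-1)/2})$ facets or vertices [3, 5].
  - Kamenev [8, 9] studies adaptive constructions of such polytopes from the support function or the distance function of the body.

In the second group, the exponent is governed by the number of parameters. We show that, for convex sets, it is governed by the dimension of the boundary of the input. The table gives our results for matching under rigid motions. All inputs lie in a fixed ball, and the bounds refer to the expected number of exact evaluations made by randomized methods.

| Input | Known model | Evaluations at | Number | $N=3$ |
|---|---|---|---|---|
| convex | any $N$-dimensional polytope | rigid motions | $\Theta(\epsilon^{-(N-1)/2})$ | $\epsilon^{-1}$ |
| convex, symmetric about $0$ | box centered at $0$ | rotations about $0$ | $\Omega(\epsilon^{-N(N-1)/4})$ | $\epsilon^{-3/2}$ |
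| finite, of bounded cardinality | cube | rigid motions | $\Theta(\epsilon^{-N(N+1)/2})$ | $\epsilon^{-6}$ |

The upper bound in the first row is our main result. It holds for every known family of convex sets in a fixed ball, if small rigid displacements of its members may also be evaluated. In particular, it does not depend on the number of models. The upper bound in the last row is the known Lipschitz bound.

The method does not reconstruct the input, and in general it could not. The balls of radii $1/4$ and $3/4$ centered at $0$ have the same Hausdorff distance from every ball of radius $1/2$. Thus the values need not reveal which of the two sets protrudes from the other. The central point of the proof is that this ambiguity costs only a constant factor.

Section 2 fixes the model of computation. Section 3 shows how a few values of $H$ locate a line along which the distance is attained. Section 4 contains the algorithm and its analysis, and Section 5 the lower bounds.

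Throughout, $N\ge2$. We write $B_r(x)$ for the closed ball, $U\equiv B_1(0)$, and $e_1,\dots,e_N$ for the canonical basis. A rigid motion is a map $x\mapsto Rx+t$ with $R\in SO(N)$. Convex sets are nonempty and compact. For such a set $K$, $\pi_K$ is the projection onto $K$ and $s_K(u)\equiv\max_{x\in K}u\cdot x$ is its support function. A vector $u$ is an outer normal of $K$ at $x\in K$ if $u\cdot x=s_K(u)$. Constants depend only on $N$, except in Section 5, where they may also depend on the model.

## 2. Hausdorff Matching by Evaluations

A *method* knows $\mathcal F$, $\epsilon$ and the class of admissible inputs. It obtains information about $A$ only through *evaluations*: it chooses a set $K$ and receives the exact value $H(A,K)$. The sets that may be chosen are specified in each result. The choices may be adaptive and random, and all other computations are free.

A method *solves* a problem if, for every admissible input, it returns an $\epsilon$-solution with probability at least $2/3$. Its *cost* is the supremum, over the admissible inputs, of the expected number of evaluations. The algorithm of Section 4 always returns an $\epsilon$-solution.

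We use the following standard facts:

$$|H(A,K)-H(A,L)|\le H(K,L),\qquad H(K,M(K))\le\max_{x\in K}\|M(x)-x\|,$$

where $M$ is a rigid motion. If $K$ and $L$ are convex, then $\pi_K$ is nonexpansive, $d(\cdot,K)$ is convex, and

$$h(L,K)=\max\Big\{0,\ \max_{\|u\|=1}\big(s_L(u)-s_K(u)\big)\Big\}.$$

The lower bounds rest on the usual argument of hiding a small perturbation of the objective; compare [13].

**LEMMA 1.** *Let $K_0$ be a model and $\mathcal D$ a set of rigid motions. Let $\mathcal F=\{M(K_0):M\in\mathcal D\}$, and allow evaluations only at members of $\mathcal F$. Suppose that there are a function $F_0:\mathcal D\to[c,\infty)$ and a random admissible input $A$ such that*

1. *$\inf_{M\in\mathcal D}H(A,M(K_0))<c-\epsilon$ always holds;*
2. *for every $M\in\mathcal D$, the probability that $H(A,M(K_0))\ne F_0(M)$ is at most $\theta$.*

*Then every method that solves the problem has cost at least $\frac13\lfloor 1/(3\theta)\rfloor$.*

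*Proof.* Let $q=\lfloor1/(3\theta)\rfloor-1$; we may assume $q\ge0$. Fix the random choices of the method, and run it with the answers $F_0$ until it stops or asks for evaluation number $q+1$. This determines at most $q+1$ motions, including the output if there is one.

With probability at least $2/3$, the true objective equals $F_0$ at all these motions. In that event the method either fails or makes more than $q$ evaluations. Average over its random choices. Since it fails with probability at most $1/3$, it makes more than $q$ evaluations with probability at least $1/3$. □

## 3. Location of the Hausdorff Distance between Convex Sets

### 3.1. WITNESSES

**LEMMA 2.** *Let $A,K$ be convex and $c=H(A,K)$. There exist a sign $\sigma\in\{+1,-1\}$, a unit vector $u$ and points $a\in A$, $b\in K$ such that $b-a=cu$, and $\sigma u$ is an outer normal of $A$ at $a$ and of $K$ at $b$.*

*Proof.* If $c=0$, take $\sigma=+1$, any $u$, and a point $a=b$ with outer normal $u$.

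Suppose that $c=h(K,A)>0$. Take $b\in K$ farthest from $A$, $a=\pi_A(b)$ and $u=(b-a)/c$. Then $u$ is an outer normal of $A$ at $a$. For $x\in K$,

$$u\cdot(x-a)\le d(x,A)\le c=u\cdot(b-a),$$

so $u$ is also an outer normal of $K$ at $b$. If $c=h(A,K)>0$, exchange the two sets; this gives $\sigma=-1$. □

We call $(\sigma,u,a,b)$ a *witness* of $(A,K)$.

Let $E_1(x),\dots,E_m(x)$, $x\in R$, be the translations along the coordinate axes and the rotations in the coordinate planes. Their velocity fields $V_k(y)$ are $e_i$ and $y_je_i-y_ie_j$ $(i<j)$, respectively. For $\|y\|\le2$,

$$\|E_k(x)y-y\|\le2|x|,\qquad \|E_k(x)y-y-xV_k(y)\|\le x^2. \tag{1}$$

Given a witness, define $g_k\equiv u\cdot V_k(a)$. Since $b-a$ is parallel to $u$, we also have $g_k=u\cdot V_k(b)$. The numbers $g_k$ are the Plücker coordinates

$$u_i,\qquad u_ia_j-u_ja_i \tag{2}$$

of the line through $a$ with direction $u$.

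**LEMMA 3.** *If $A,K\subset2U$ are convex, then for every witness, every $k$ and every $x$,*

$$H(A,E_k(x)K)\ge H(A,K)+xg_k-x^2.$$

*Proof.* If $\sigma=+1$, the left side is at least

$$d(E_k(x)b,A)\ge u\cdot(E_k(x)b-a).$$

If $\sigma=-1$, it is at least

$$d(E_k(-x)a,K)\ge u\cdot(b-E_k(-x)a).$$

In both cases the result follows from (1). □

### 3.2. RECOVERY OF THE LINE OF A WITNESS

Lemma 3 suggests recovering (2) by finite differences. Since the objective is not smooth, we first move to a nearby position where its second differences are small. Lee, Sidford and Vempala [11] use this idea to compute subgradients of convex functions.

A line leaves two candidates for the witness, one for each sign. Given $K$, $c=H(A,K)$, a unit vector $u$ and a point $p$ with $p\cdot u=0$, define

$$b^\rho\equiv p+\rho\,s_K(\rho u)\,u,\qquad a^\rho\equiv b^\rho-cu,\qquad \rho=\pm1. \tag{3}$$

We abbreviate the superscripts to $+$ and $-$.

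**PROPOSITION 1.** *Let $A,K\subset U$ be convex and $0<\eta\le1$. From evaluations we can compute a unit vector $u$ and a point $p\perp u$ with the following property. There exist a sign $\sigma$, a point $\hat a\in A$ and a unit vector $\hat u$ such that $\sigma\hat u$ is an outer normal of $A$ at $\hat a$ and*

$$\|u-\hat u\|\le\eta,\qquad\|a^\sigma-\hat a\|\le\eta,\qquad d(b^\sigma,K)\le\eta. \tag{4}$$

*All evaluations are at images of $K$ under rigid motions that move no point of $U$ by more than $\eta$. Their number is $O(\log(2/\eta))$ for a deterministic procedure, and $O(1)$ in expectation for a randomized one.*

*Proof.* Let $n\ge4$ be a power of two, to be fixed at the end, and let $\xi_k=n^{-2k}$. For a convex set $L\subset2U$, put

$$\Delta_k(L)\equiv\frac{H(A,E_k(\xi_k)L)+H(A,E_k(-\xi_k)L)-2H(A,L)}{\xi_k}.$$

By Lemma 3, $\Delta_k(L)\ge-2\xi_k$.

Starting with $L_0=K$, we construct

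$$L_k=E_k(j_k\xi_k)L_{k-1},\qquad j_k\in\{1,\dots,n\},\qquad k=1,\dots,m,$$

so that $\Delta_k(L_k)\le10/n$. By (1), every motion used below moves the points of $U$ by at most $\sum_k2(n+1)\xi_k\le3/n$. In particular, all sets remain in $2U$.

To choose $j_k$, write

$$f(j)=H(A,E_k(j\xi_k)L_{k-1}),\qquad D(j)=\frac{f(j+1)+f(j-1)-2f(j)}{\xi_k}.$$

The sum of $D(j)$ over an interval of integers telescopes, so it can be computed with four evaluations. Since $|f(j+1)-f(j)|\le2\xi_k$, the sum over $\{1,\dots,n\}$ is at most $4$. There are two ways to proceed.

- Halve the interval repeatedly, keeping a half with the smaller sum. After $\log_2n$ steps we have an index with $D(j)\le4/n$.
- Draw $j$ uniformly until $D(j)\le10/n$. The variable $D(j)+2\xi_k$ is nonnegative and has mean at most $5/n$. By Markov's inequality, each trial succeeds with probability at least $1/2$.

The later stages change $\Delta_k$ very little. Indeed,

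$$H(L_k,L_m)\le\sum_{l>k}2n\xi_l\le3\xi_k/n,$$

and the $E_k(x)$ are isometries. Hence $|\Delta_k(L_m)-\Delta_k(L_k)|\le12/n$, and $|\Delta_k(L_m)|\le22/n$ for all $k$.

Let $(\sigma,\hat u,\hat a,\hat b)$ be a witness of $(A,L_m)$, with coordinates $g_k$. Compute

$$q_k\equiv\frac{H(A,E_k(\xi_k)L_m)-H(A,L_m)}{\xi_k}.$$

Lemma 3 with $x=\pm\xi_k$ gives

$$g_k-\xi_k\le q_k\le g_k+\xi_k+\Delta_k(L_m).$$

Therefore $|q_k-g_k|\le23/n$.

Let $u$ be the normalized vector of the quotients $q_k$ that correspond to translations. Let $\Gamma$ be the skew-symmetric matrix whose entries $\Gamma_{ij}$, $i<j$, are the quotients that correspond to rotations. Put $p_j=\sum_iu_i\Gamma_{ij}$. Then $p\cdot u=0$. With the exact values (2), the same formulas give $\hat u$ and

$$\hat p=\hat a-(\hat a\cdot\hat u)\hat u=\hat b-(\hat b\cdot\hat u)\hat u.$$

Thus, for $n$ larger than a constant, $\|u-\hat u\|$ and $\|p-\hat p\|$ are $O(1/n)$.

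Finally,

$$\hat b=\hat p+\sigma s_{L_m}(\sigma\hat u)\hat u\in L_m,\qquad \hat a=\hat b-H(A,L_m)\hat u,\qquad H(K,L_m)\le3/n.$$

Comparison with (3) shows that the three quantities in (4) are $O(1/n)$. Take for $n$ the least power of two exceeding $C/\eta$, with $C$ a sufficiently large constant. □

We call $\sigma$ the *true sign*. The procedure does not reveal it.

## 4. A Cutting Method for Arbitrary Families of Convex Sets

In this section, $A\subset U$ is convex and $\mathcal F$ is any nonempty family of convex subsets of $U$. We fix $0<\tau\le\epsilon\le1$ and put

$$\delta\equiv\sqrt{\epsilon/120},\qquad\eta\equiv\tau/120\le\delta^2.$$

### 4.1. THE TWO CUTS GIVEN BY A LINE

With the output of Proposition 1 we associate two functions of a convex set $L$:

$$\psi^+(L)\equiv s_L(u)-u\cdot a^+,\qquad\psi^-(L)\equiv d(a^-,L).$$

The first measures how far $L$ crosses a presumed supporting hyperplane of $A$. The second measures how far $L$ is from a presumed point of $A$.

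**LEMMA 4.** *For the true sign $\sigma$ and every convex set $L$,*

$$\psi^\sigma(L)\le H(A,L)+3\eta.$$

*Proof.* If $\sigma=-1$, then $d(a^-,L)\le d(\hat a,L)+\eta\le H(A,L)+\eta$. If $\sigma=+1$, then (4) and $A\subset U$ give

$$s_A(u)\le s_A(\hat u)+\eta=\hat u\cdot\hat a+\eta\le u\cdot a^++3\eta.$$

Hence $\psi^+(L)\le s_L(u)-s_A(u)+3\eta\le H(A,L)+3\eta$. □

### 4.2. THE ALGORITHM

As in the method of Piyavskii [15] and Shubert [16], we evaluate where a current lower bound is smallest. The lower bound is built from the cuts above. Put $\Psi_0\equiv0$. Round $j=1,2,\dots$ consists of the following steps.

1. Choose $K_j\in\mathcal F$ with $\Psi_{j-1}(K_j)\le\inf_{\mathcal F}\Psi_{j-1}+\epsilon/2$.
2. Evaluate $c_j=H(A,K_j)$. If $c_j\le\Psi_{j-1}(K_j)+\epsilon/2$, return $K_j$.
3. Apply Proposition 1 to $K_j$, obtaining $u_j$, $a_j^\pm$, $b_j^\pm$ and $\psi_j^\pm$.
4. *Retain* each sign $\rho$ that passes both tests:
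   - (T1) $d(b_j^\rho,K_j)\le\eta$;
   - (T2) $\psi_j^\rho(K_i)\le c_i+3\eta$ for all $i<j$.
5. Put
$$\Psi_j\equiv\max\Big\{\Psi_{j-1},\ \min_{\rho\text{ retained}}\psi_j^\rho-3\eta\Big\}.$$

By (4) and Lemma 4, the true sign $\sigma_j$ is always retained. Consequently $\Psi_j\le H(A,\cdot)$ for all $j$, and a set returned in Step 2 is an $\epsilon$-solution.

### 4.3. THE NUMBER OF ROUNDS

Call a round *complete* if it does not stop in Step 2. We classify the complete rounds by the construction of Dudley [5] and Bronshtein and Ivanov [3].

Partition the sphere $\|x\|=2$ into $O(\delta^{-(N-1)})$ cells of diameter at most $\delta$. For a complete round $j$, let $x_j$ be the point where the ray from $\hat a_j$ in the direction $\sigma_j\hat u_j$ meets this sphere. The *class* of the round is the pair formed by $\sigma_j$ and the cell containing $x_j$. Classes are used only in the analysis.

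We have $\pi_A(x_j)=\hat a_j$. Since $\|x_j-\hat a_j\|\ge1$, we also have $\pi_U(x_j-\hat a_j)=\sigma_j\hat u_j$. Projections are nonexpansive, so two rounds $i,j$ of the same class satisfy

$$\|\hat a_i-\hat a_j\|\le\delta,\qquad\|\hat u_i-\hat u_j\|\le2\delta. \tag{5}$$

**LEMMA 5.** *Let $i\ne j$ be complete rounds of the same class, with true sign $\sigma$.*

*(a) We have $\psi_i^\sigma(K_j)\ge c_j-28\delta^2$.*

*(b) If a sign $\rho$ passes (T1) in both rounds, then*

$$\psi_i^\rho(K_j)+\psi_j^\rho(K_i)\ge c_i+c_j-48\delta^2.$$

*Proof.* Put

$$z=u_i-u_j,\qquad w=\tfrac12(u_i+u_j),\qquad y^\rho=a_j^\rho-a_i^\rho.$$

By (4) and (5), $\|z\|\le3\delta$ and $\|y^\sigma\|\le3\delta$. Moreover,

$$|z\cdot u_i|=|z\cdot u_j|=1-u_i\cdot u_j=\tfrac12\|z\|^2\le\tfrac92\delta^2.$$

By (3), $a_i^+-a_i^-$ is a multiple of $u_i$ of length at most $2$, and likewise for $j$. Hence, for either sign $\rho$,

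$$|z\cdot y^\rho|\le9\delta^2+2\cdot2\cdot\tfrac92\delta^2=27\delta^2.$$

Thus both $u_i\cdot y^\rho$ and $u_j\cdot y^\rho$ differ from $w\cdot y^\rho$ by at most $\frac{27}2\delta^2$.

Suppose that $\rho$ passes (T1) in round $j$. If $\rho=+1$, then

$$\psi_i^+(K_j)\ge u_i\cdot(b_j^+-a_i^+)-\eta=c_j\,u_i\cdot u_j+u_i\cdot y^+-\eta.$$

If $\rho=-1$, then $K_j$ lies in the halfspace $u_j\cdot x\ge u_j\cdot b_j^-$, so

$$\psi_i^-(K_j)\ge u_j\cdot(b_j^--a_i^-)=c_j+u_j\cdot y^-.$$

Since $c_j\le2$ and $\eta\le\delta^2$, both cases give

$$\psi_i^\rho(K_j)\ge c_j+w\cdot y^\rho-24\delta^2. \tag{6}$$

Exchanging $i$ and $j$ changes the sign of $w\cdot y^\rho$. Adding the two inequalities proves (b).

For (a), let $\hat y=\hat a_j-\hat a_i$. The definition of an outer normal gives

$$\sigma\hat u_i\cdot\hat y\le0\le\sigma\hat u_j\cdot\hat y.$$

By (5), these two products differ by at most $2\delta^2$. Their mean therefore has absolute value at most $\delta^2$. Using (4), we obtain

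$$|w\cdot y^\sigma|\le\delta^2+\eta\delta+2\eta\le4\delta^2.$$

Now apply (6) with $\rho=\sigma$. □

Part (b) holds also for the false sign. It implies that, if a false cut is too low at a later set of the same class, then the false cut of that later round is too high at the earlier set, and is rejected.

**PROPOSITION 2.** *Each class contains at most two complete rounds.*

*Proof.* Let $i<j$ be complete rounds of a class with true sign $\sigma$. Since round $j$ did not stop, $\Psi_{j-1}(K_j)<c_j-60\delta^2$. Hence some sign $\rho$ retained in round $i$ satisfies

$$\psi_i^\rho(K_j)<c_j-57\delta^2.$$

By Lemma 5(a), $\rho=-\sigma$. If $-\sigma$ passes (T1) in round $j$, Lemma 5(b) gives

$$\psi_j^{-\sigma}(K_i)>c_i+9\delta^2>c_i+3\eta,$$

so it fails (T2).

We have shown that, for any two complete rounds of the class, $-\sigma$ is retained in the earlier one and is not retained in the later one. If there were three rounds, the middle one would have both properties. □

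**THEOREM 1.** *Let $\mathcal F$ be any known nonempty family of convex subsets of $U$, and let $0<\tau\le\epsilon\le1$. For every convex input $A\subset U$, the algorithm returns an $\epsilon$-solution. It evaluates $H(A,\cdot)$ only at members of $\mathcal F$ and at their images under rigid motions that move no point of $U$ by more than $\tau$. The number of evaluations is*

- *$O(\epsilon^{-(N-1)/2})$ in expectation, for the randomized version;*
- *$O(\epsilon^{-(N-1)/2}\log(2/\tau))$, for the deterministic version.*

*The constants depend only on $N$.*

*Proof.* There are $O(\delta^{-(N-1)})=O(\epsilon^{-(N-1)/2})$ classes. By Proposition 2, the number of rounds has the same order, whatever the random choices. Proposition 1 bounds the number of evaluations in each round. Correctness was proved in Section 4.2. □

**COROLLARY 1.** *Suppose that a convex input and a nonempty collection of known convex models lie in $B_r(0)$, and let $0<\epsilon\le r$. An $\epsilon$-solution among all rigid copies of all the models can be found with an expected number $O((r/\epsilon)^{(N-1)/2})$ of evaluations, all at such copies.*

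*Proof.* Every model has distance at most $2r$ from the input. A copy not contained in $B_{3r}(0)$ has distance greater than $2r$. Apply Theorem 1 to the copies contained in $B_{3r}(0)$, after scaling by $1/(3r)$. □

Two comments concern the use of the algorithm.

- Step 1 is itself a global optimization problem. It involves only $\mathcal F$ and the stored cuts, and we give no bound on the time needed to solve it.
- Some routines for $H$ also return a farthest point and its projection, as the vertex formula for polytopes in [12] does. This pair gives the line of a witness directly, and we can take $\eta=0$. The algorithm is then deterministic, makes one evaluation per round, and never leaves $\mathcal F$.

## 5. Lower Bounds for the Number of Evaluations

In this section, $\mathcal F$ consists of rigid copies of one known model, and evaluations are made at members of $\mathcal F$. The bounds hold for all sufficiently small $\epsilon$.

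### 5.1. CONVEX INPUTS AND ARBITRARY RIGID MOTIONS

Let $P$ be an $N$-dimensional polytope whose smallest enclosing ball is $B_r(0)$. Choose a ball $B_{2r_0}(q)\subset P$ with $r_0>0$. For $\epsilon\le r_0/2$ and $R\in SO(N)$, define

$$\lambda\equiv\frac{r_0+2\epsilon}{r},\qquad A_R\equiv\operatorname{conv}\big(B_{r_0}(0)\cup\lambda RP\big)\subset B_{2r_0}(0).$$

For a rigid motion $M$, put

$$F_0(M)\equiv\max_{v\in P}\|M(v)\|-r_0\ \ge\ r-r_0.$$

**LEMMA 6.** *We have $H(A_R,RP)\le r-r_0-2\epsilon$. Moreover, let $v$ be any vertex of $P$ that maximizes $\|M(v)\|$, and let $u=M(v)/\|M(v)\|$. If $H(A_R,M(P))\ne F_0(M)$, then some vertex $v'$ of $P$ satisfies*

$$\|R^{-1}u-v'/r\|\le2\sqrt{\epsilon/r_0}. \tag{7}$$

*Proof.* Since $M(P)\supset B_{2r_0}(M(q))$ and $A_R\subset B_{2r_0}(0)$,

$$h(A_R,M(P))\le\|M(q)\|\le h(M(P),A_R).$$

Thus $H(A_R,M(P))=h(M(P),A_R)$. For $M=R$, this is at most $(1-\lambda)r=r-r_0-2\epsilon$.

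For every $M$, the inclusion $B_{r_0}(0)\subset A_R$ gives

$$\|M(v)\|-s_{A_R}(u)\le h(M(P),A_R)\le F_0(M).$$

Hence the objective can differ from $F_0(M)$ only if $s_{A_R}(u)>r_0$. In that case $\lambda\,u\cdot Rv'>r_0$ for some vertex $v'$, and

$$\|R^{-1}u-v'/r\|^2\le2-\frac{2r_0}{r_0+2\epsilon}\le\frac{4\epsilon}{r_0}.\qquad\square$$

**THEOREM 2.** *Let $P$ be any $N$-dimensional polytope. Every method that matches $P$, under rigid motions, to all convex inputs in its smallest enclosing ball has cost $\Omega(\epsilon^{-(N-1)/2})$.*

*Proof.* Choose $R$ uniformly in $SO(N)$. For fixed $M$, the vector $R^{-1}u$ is uniform on the unit sphere. There are finitely many vertices, so (7) has probability $O(\epsilon^{(N-1)/2})$. Apply Lemma 1 with $c=r-r_0$. □

### 5.2. A SEARCH DOMAIN REDUCED TO ROTATIONS

Suppose that $A$ and $P$ are convex and symmetric about $0$. The function $t\mapsto H(A,RP+t)$ is convex and even, so $t=0$ is optimal for every $R$. The search domain can therefore be reduced to $SO(N)$ without changing the optimal value.

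**THEOREM 3.** *Let $P$ be an $N$-dimensional rectangular box centered at $0$. Consider the convex inputs that are symmetric about $0$ and lie in the smallest enclosing ball of $P$. Every method that matches $P$ to all these inputs, and evaluates only at sets $R'P$ with $R'\in SO(N)$, has cost $\Omega(\epsilon^{-N(N-1)/4})$.*

*Proof.* The sets $A_R$ are symmetric about $0$. When $M=R'$ is a rotation, every vertex of $P$ maximizes $\|M(v)\|$.

Fix $N$ linearly independent vertices. If $H(A_R,R'P)\ne F_0(R')$, Lemma 6 shows that $R^{-1}R'$ sends each of them within $O(\sqrt\epsilon)$ of a vertex of $P$. Thus $R^{-1}R'$ is within $O(\sqrt\epsilon)$ of a finite set of matrices that depends only on $P$.

The group $SO(N)$ has dimension $N(N-1)/2$. For uniform $R$, this event therefore has probability $O(\epsilon^{N(N-1)/4})$. Apply Lemma 1 with $\mathcal D=SO(N)$. □

Theorem 1 solves the same problem at cost $O(\epsilon^{-(N-1)/2})$ if arbitrarily small translations are allowed in the evaluations. For $N\ge3$ this is a smaller order. The translations cannot improve the match, but they help to find it.

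### 5.3. FINITE SETS OF POINTS

We construct finite inputs with several empty balls. The objective falls below a fixed level only if the cube avoids all their centers, and this determines its position within $O(\epsilon)$.

By scaling, we may take $Q=[-\ell,\ell]^N$, with $\ell\ge100$ as large as we wish. We choose $\ell$, depending only on $N$, to have the following property.

- (S) If $h(Q,M(Q))<1.1$, then $M$, after composition on the right with a rotational symmetry of $Q$, moves no point of $Q$ by more than $\ell/10$.

Such a choice exists by compactness. Indeed, for the cube $Q_1=[-1,1]^N$, the continuous function $M\mapsto h(Q_1,M(Q_1))$ has compact sublevel sets and vanishes only at the symmetries of $Q_1$.

Call *sites* the points

$$z=\ell\big(\sigma e_i+\tfrac12\rho e_j\big),\qquad i\ne j,\quad\sigma,\rho=\pm1,$$

and let $e(z)=\sigma e_i$. Distinct sites are at least $50$ apart. Put $W=Q+9U$. This set lies in the halfspace $(x-z)\cdot e(z)\le9$ and coincides with it within distance $50$ of $z$.

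Let $G_0$ be obtained from $W$ by removing the open balls of radius $11$ centered at the sites. Fix the following finite sets:

- $G\subset G_0$, such that every point of $G_0$ is within $0.1$ of $G$;
- for each site $z$, a subset $Y_z$ of $\{v:\|v\|=1,\ v\cdot e(z)\le0.7\}$, such that every point of the latter set is within $0.01$ of $Y_z$.

Every unit vector has inner product at least $0.69$ with some element of $Y_z$.

Let $\gamma=20\epsilon\le0.05$. Let $M_0$ be a rigid motion that moves no point of $Q$ by more than $0.05$. Define

$$z'\equiv M_0\big(z+\gamma e(z)\big),\qquad A\equiv G\cup\bigcup_z\,(z'+10Y_z).$$

Then $\|z'-z\|\le0.1$, and the cardinality of $A$ is bounded in terms of $N$. We call the points of $A\setminus G$ *moving points*. Each moving point $x'$ satisfies

$$B_{1.9}(x')\subset W,\qquad\|x'-z\|\ge9.9\quad\text{for all sites }z. \tag{8}$$

**LEMMA 7.** *The set $A$ has the following properties.*

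*(a) For every rigid motion $M$, $h(A,M(Q))=h(G,M(Q))$, and*

$$8.9+h(Q,M(Q))\le h(G,M(Q))\le9+h(Q,M(Q)).$$

*(b) If $x\notin W$, then $d(x,A)=d(x,G)$.*

*(c) If $x\in W$, then either $d(x,A)\le0.1$, or $d(x,A)\le10-\|x-z'\|/10$ for some site $z$. Moreover, $d(z',A)=10$ for every site.*

*Proof.* (a) The parts removed from $\partial W$ are flat discs of radius $\sqrt{40}$, whose relative boundaries lie in $G_0$. Thus $\operatorname{conv}G_0=W$, and

$$s_W-0.1\le s_{\operatorname{conv}G}\le s_W$$

on unit vectors. By (8), all moving points lie in $\operatorname{conv}G$. The equality follows from the convexity of $d(\cdot,M(Q))$.

For the inequalities, use $s_W=s_Q+9$ on unit vectors. The maximum of $s_Q-s_{M(Q)}$ is nonnegative, because $Q$ cannot lie in the interior of $M(Q)$. Hence $h(W,M(Q))=9+h(Q,M(Q))$.

(b) Let $\alpha=d(x,W)$. By (8), all moving points are at distance at least $\alpha+1.9$ from $x$. If $\pi_W(x)\in G_0$, then $d(x,G)\le\alpha+0.1$, and we are done.

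Otherwise, for some site $z$ with $e=e(z)$,

$$x=z+y+(9+\alpha)e,\qquad y\perp e,\qquad\beta\equiv\sqrt{40}-\|y\|>0.$$

The boundary of the removed disc gives $d(x,G)\le\sqrt{\alpha^2+\beta^2}+0.1$. Write any moving point as $x'=z+y'+\mu e$ with $y'\perp e$. By (8), $\mu\le7.1$. There are two cases.

- If $\mu<-7.1$, then $\|x-x'\|\ge\alpha+16$.
- If $|\mu|\le7.1$, then $\|y'\|\ge\sqrt{9.9^2-7.1^2}>\sqrt{40}+0.5$. Therefore
$$\|x-x'\|\ge\sqrt{(\alpha+1.9)^2+(\beta+0.5)^2}\ge\sqrt{\alpha^2+\beta^2}+0.5.$$

In both cases $\|x-x'\|>d(x,G)$.

(c) If $x\in G_0$, then $d(x,A)\le0.1$. Otherwise, $\mu\equiv\|x-z'\|\le11.1$ for some site. Choosing a suitable element of $Y_z$, we obtain

$$d(x,A)^2\le100+\mu^2-13.8\mu\le100-2\mu\le(10-\mu/10)^2.$$

Finally, the points of $z'+10Y_z$ are at distance $10$ from $z'$, and all other points of $A$ are farther away. □

Consider the function

$$F_0(M)\equiv\max\Big\{10,\ h(G,M(Q)),\ \sup_{x\in M(Q)\setminus W}d(x,G)\Big\},$$

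where the last term is omitted if $M(Q)\subset W$. It does not depend on $M_0$.

**LEMMA 8.** *We have $H(A,M_0(Q))\le10-2\epsilon$. If $H(A,M(Q))\ne F_0(M)$, then $M^{-1}M_0$ is within $O(\epsilon)$ of a rotational symmetry of $Q$.*

*Proof.* The cube $M_0(Q)$ lies in $W$ and has distance $\gamma$ from each $z'$. Lemma 7 gives

$$H(A,M_0(Q))\le\max\{9.05,\ 10-\gamma/10\}=10-2\epsilon.$$

The same lemma shows that $H(A,M(Q))=F_0(M)$ whenever $h(G,M(Q))\ge10$ or $M(Q)$ contains some $z'$. Suppose that neither condition holds. Then $h(Q,M(Q))<1.1$. By (S), we may assume that $M$ moves no point of $Q$ by more than $\ell/10$.

Write $M^{-1}M_0(x)=Rx+t$. This motion moves no point of $Q$ by more than $\ell/10+0.05$, so the diagonal entries of $R$ are positive.

For a site $z=\ell(\sigma e_i+\frac12\rho e_j)$, the point $y=M^{-1}(z')$ lies outside $Q$ and at distance less than $\ell/2$ from $z$. This forces $\sigma y_i>\ell$, that is,

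$$(\ell+\gamma)R_{ii}+\tfrac12\sigma\rho\,\ell R_{ij}+\sigma t_i>\ell.$$

Choose the signs so that the last two terms on the left are nonpositive. Since $R_{ii}\le1$,

$$\tfrac12\ell|R_{ij}|+|t_i|<\gamma\qquad\text{for all }i\ne j.$$

Also, $1-R_{ii}\le1-R_{ii}^2=\sum_{j\ne i}R_{ij}^2$. Hence $R-I$ and $t$ are $O(\epsilon)$. □

**THEOREM 4.** *There is a number $\nu$, depending only on $N$, with the following property. Let $Q$ be a cube centered at $0$. Every method that matches $Q$, under rigid motions, to all nonempty subsets of $2Q$ with at most $\nu$ points has cost $\Omega(\epsilon^{-N(N+1)/2})$.*

*Proof.* The inputs constructed above lie in $W\subset2Q$ and have bounded cardinality. The permitted motions $M_0$ form a compact neighborhood of the identity that does not depend on $\epsilon$. Choose $M_0$ according to normalized Haar measure on this neighborhood.

For fixed $M$, Lemma 8 shows that $H(A,M(Q))\ne F_0(M)$ has probability $O(\epsilon^m)$. Apply Lemma 1 with $c=10$. □

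A grid of mesh proportional to $\epsilon$ in a bounded set of motions attains this order [12, 14].

## 6. Conclusion

For a convex input and a known family of convex sets in a fixed ball, an expected number $O(\epsilon^{-(N-1)/2})$ of exact evaluations solves the matching problem, provided that small rigid displacements of the members may be evaluated. The bound is independent of the family, and it is optimal for the rigid copies of every $N$-dimensional polytope.

The lower bounds also clarify two aspects of the approach of Llanas and Sainz:

- For a cube and finite sets of points, no method based on evaluations improves the order given by Lipschitz continuity.
- For convex sets and $N\ge3$, a reduction of the search domain can increase the cost if the evaluations are confined to the reduced domain.

We have not determined whether deterministic methods need the logarithmic factor in Theorem 1. Other open cases are models that are themselves unknown and evaluations with errors of order $\epsilon$.
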